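\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{amsmath,amssymb}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}

\ShortHeadings{The Strongest Dimension-Free Metrics}{The Strongest Dimension-Free Metrics}
\firstpageno{1}

\begin{document}

\title{Kernel Distances Are the Strongest Dimension-Free Metrics on Probability Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
The distance $\gamma_k$ between the kernel mean embeddings of two probability measures can be estimated from a number of samples that does not depend on the dimension, but it is much weaker than the Wasserstein distance. We ask whether some other distance has the same advantage and detects differences that kernels miss.

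We answer this question with three results. First, consider any discrepancy between measures on Euclidean unit balls that is invariant under rotations and stable under small perturbations. It admits two-sample tests with a dimension-free sample size \emph{if and only if} it is uniformly controlled by $\gamma_k$ for one fixed kernel, such as $e^{-\|x-y\|_2}$. We call kernels with this property \emph{maximal}, and prove that a radial kernel is maximal exactly when its Gaussian scales satisfy a M\"untz condition. Mat\'ern and inverse multiquadric kernels are maximal, while Gaussian kernels and their finite mixtures are not. Maximal kernels also exist when the only symmetry is permutation of the coordinates, and the $\ell_1$ Laplacian kernel is one. Second, we show that a maximal radial kernel distance is uniformly equivalent to an explicit transport distance. It is at least $e^{-CN}$ whenever an invariant Lipschitz statistic of $N$ points separates the measures, and this order is sharp. Third, a rotation invariant integral probability metric with Lipschitz test functions is either controlled by $\gamma_k$, or is as strong as total variation on some set of $d$ points in every dimension $d$.
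\end{abstract}

\section{Introduction}\label{Sec:Intro}
A distance between probability measures is useful in statistics if it is large when the measures differ, and if a sample reveals whether it is large. In high dimension these requirements conflict. The Wasserstein distance $W$ meets the first, but testing whether it is large requires a sample size exponential in the dimension. The kernel distance, or maximum mean discrepancy \citep{Gretton-12},
\begin{equation}\label{Eq:gamma}
\gamma_k(\PP,\QQ)=\Big\|\int k(\cdot,x)\,d\PP(x)-\int k(\cdot,x)\,d\QQ(x)\Big\|_{\HH},
\end{equation}
meets the second. Here $\HH$ is the reproducing kernel Hilbert space (RKHS) of a bounded kernel $k$, and the empirical version of (\ref{Eq:gamma}) has error $O(n^{-1/2})$ in every dimension.

\citet{Sriperumbudur-10} gave this rate as a principal reason for using $\gamma_k$, and then examined what $\gamma_k$ can distinguish. They found conditions under which it is a metric, in which case $k$ is called \emph{characteristic}. They also constructed dissimilar measures at small distance, and showed that $\gamma_k$ is weaker than the classical probability metrics. Later work has clarified the topology of $\gamma_k$ \citep{Simon-23} and its relation to $W$ in a fixed dimension \citep{Vayer-23,Modeste-24,Scholpple-23,Letrouit-26}. In growing dimension, kernel tests are known to lose power in a number of specific models \citep{Ramdas-15,Zhu-21,Yan-23}.

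This weakness has encouraged a search for distances between $\gamma_k$ and $W$. The proposals include
\begin{itemize}
\item[(a)] max-sliced and subspace robust Wasserstein distances \citep{Paty-19,Boedihardjo-24};
\item[(b)] entropic and smoothed transport costs \citep{Rigollet-25,Zhang-21};
\item[(c)] integral probability metrics (IPMs) generated by neural networks \citep{Arora-17}.
\end{itemize}
Several of them also have dimension-free rates on bounded sets. Kernel bounds are known for particular cases, such as smoothed transport \citep{Zhang-21} and Lipschitz ridge functions \citep{Shalev-11}. To our knowledge, the general question has not been answered. Is the weakness of $\gamma_k$ a defect of Hilbert space embeddings, or is it forced on every distance that avoids the curse of dimensionality?

\subsection{Contributions}
We show that it is forced, provided that the kernel is chosen correctly. Our results answer, uniformly in the dimension, the three questions that \citet{Sriperumbudur-10} considered on a fixed space.

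\subsubsection{When is $k$ maximal?}
We consider arbitrary discrepancies $D(\PP,\QQ)$, which need not be convex or satisfy the triangle inequality. We require that $D$ respect the symmetries of the domain and change little when the measures are moved slightly. We call $D$ \emph{dimension-free} if some test, of any form and any computational cost, distinguishes $\PP=\QQ$ from $D(\PP,\QQ)\ge\varepsilon$ with a sample size that depends only on $\varepsilon$.

In Section~\ref{Sec:Maximal} we prove that there is a strongest such discrepancy, and that it is a kernel distance. We do this for Euclidean balls under rotations (Theorem~\ref{Thm:radial}), and for product spaces under permutations of the coordinates (Theorem~\ref{Thm:product}). The second symmetry only says that the order in which the features are listed is irrelevant. In both cases we give a necessary and sufficient condition on the kernel. Being characteristic in every dimension is not enough: the Gaussian kernel fails both conditions.

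\subsubsection{Which distributions have small $\gamma_k$?}
In Section~\ref{Sec:Small} we describe the pairs that a maximal radial kernel fails to separate. They are those that can be coupled so that norms are nearly preserved and the displacement is small along each fixed direction (Theorem~\ref{Thm:coupling}). We then quantify maximality. If an invariant Lipschitz statistic of $N$ points separates $\PP$ from $\QQ$, then $\gamma_k(\PP,\QQ)\ge e^{-CN}$ for the usual maximal kernels, and no radial kernel satisfies a bound of better order (Theorem~\ref{Thm:rate}). Other methods can therefore save exponentially many samples, although they cannot enlarge the collection of problems that have a dimension-free solution.

\subsubsection{What lies between $\gamma_k$ and $W$?}
In Section~\ref{Sec:IPM} we prove a dichotomy for rotation invariant IPMs (Theorem~\ref{Thm:dichotomy}). If such an IPM is not controlled by $\gamma_k$, then its two-sample problem requires $\Omega(d^{2/3})$ samples in dimension $d$. Slower growth, such as $\log d$, does not occur.

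\subsection{Definitions and notation}\label{Sec:Notation}
We work with a sequence of compact metric spaces $M_d$, $d\ge1$, each with a compact group $G_d$ of isometries. There are two settings.

\medskip\noindent\textbf{Euclidean setting:} $M_d=B_d$ is the closed unit ball of $\RR^d$ and $G_d$ is the orthogonal group. We regard $B_d$ as a subset of the unit ball $B$ of $\ell_2$.

\medskip\noindent\textbf{Product setting:} $(\XX,\rho)$ is a compact metric space with at least two points and diameter at most one. The space $M_d=\XX^d$ has the metric $d^{-1}\sum_a\rho(x_a,y_a)$, and $G_d$ permutes the coordinates.

\medskip\noindent\textbf{Measures:} $\PP$ and $\QQ$ are Borel probability measures on the same $M_d$, and $\Delta:=\PP-\QQ$. We write $\PP f:=\int f\,d\PP$, $\PP^n$ for the product measure, and $\widehat\PP_n$ for the empirical measure of $n$ independent draws. The IPM of a function class $\FF$ is $\gamma_\FF(\PP,\QQ):=\sup_{f\in\FF}|\PP f-\QQ f|$. The class of all $1$-Lipschitz functions gives $W$, which is also the least expected distance under a coupling. In a sequence of pairs $(\PP_i,\QQ_i)$ the dimension $d_i$ may vary. An unmarked norm is a Hilbert norm; for tensors it is the Hilbert--Schmidt norm.

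\medskip\noindent\textbf{Discrepancies:} A \emph{discrepancy} assigns a number $D(\PP,\QQ)\ge0$ to each pair in each dimension, with $D(\PP,\PP)=0$. We call it
\begin{itemize}
\item \emph{invariant} if $D(g\PP,g\QQ)=D(\PP,\QQ)$ for all $g\in G_d$;
\item \emph{stable} if for every $\varepsilon>0$ there is $\eta>0$, independent of $d$, such that $W(\PP,\PP')\le\eta$ and $W(\QQ,\QQ')\le\eta$ imply $|D(\PP,\QQ)-D(\PP',\QQ')|\le\varepsilon$;
\item \emph{dimension-free} if for every $\varepsilon>0$ there is $n$ such that, for every $d$, some Borel test $\varphi:M_d^{2n}\to[0,1]$ satisfies
\begin{equation}\label{Eq:test}
(\PP^n\otimes\PP^n)\varphi\le\tfrac14\ \text{ for all }\PP,\qquad
(\PP^n\otimes\QQ^n)\varphi\ge\tfrac34\ \text{ whenever }D(\PP,\QQ)\ge\varepsilon.
\end{equation}
\end{itemize}
Every pseudometric bounded by a multiple of $W$ is stable. Every discrepancy that can be estimated consistently, uniformly in the measures and in $d$, is dimension-free.

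\medskip\noindent\textbf{Uniform control:} We write $D\preceq D'$ if for every $\varepsilon>0$ there is $\delta>0$, independent of $d$, such that $D(\PP,\QQ)\ge\varepsilon$ implies $D'(\PP,\QQ)\ge\delta$. Equivalently, $D'(\PP_i,\QQ_i)\to0$ implies $D(\PP_i,\QQ_i)\to0$. If also $D'\preceq D$, the two are \emph{uniformly equivalent}.

\section{Hilbert Space Embedding in Growing Dimension}\label{Sec:Embedding}
In the Euclidean setting we use \emph{radial kernels},
\begin{equation}\label{Eq:radial}
k(x,y)=\int_{(0,\infty)}e^{-\sigma\|x-y\|^2}\,d\nu(\sigma),
\end{equation}
where $\nu$ is a probability measure. Up to a positive factor and an additive constant, these are all the non-constant continuous functions of $\|x-y\|$ that are positive definite on every $\RR^d$ \citep{Schoenberg-38}. The support of $\nu$ in $(0,\infty)$ is the \emph{scale set} $S_k$. If $\gamma_\sigma$ denotes the distance given by $e^{-\sigma\|x-y\|^2}$, then
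\begin{equation}\label{Eq:mixture}
\gamma_k^2=\int\gamma_\sigma^2\,d\nu(\sigma),\qquad \gamma_\sigma^2\le2.
\end{equation}
Every radial kernel is characteristic in every dimension \citep[Theorem 9]{Sriperumbudur-10}.

In the product setting we fix a continuous positive definite kernel $\kappa$ on $\XX$, with RKHS $\HH_\kappa$, and use the \emph{product kernel}
\begin{equation}\label{Eq:product}
k(x,y)=e^{-\|\Phi(x)-\Phi(y)\|^2},\qquad \Phi(x):=d^{-1/2}\big(\kappa(\cdot,x_a)\big)_{a\le d}\in\HH_\kappa^d.
\end{equation}
On $\XX=[0,1]$, the choice $\kappa(u,v)=\sigma\min(u,v)$ gives the Laplacian kernel $e^{-\sigma\|x-y\|_1/d}$, and $\kappa(u,v)=\sigma uv$ gives the Gaussian kernel $e^{-\sigma\|x-y\|_2^2/d}$.

\begin{proposition}\label{Pro:basic}
For the kernels (\ref{Eq:radial}) and (\ref{Eq:product}), $\gamma_k$ is invariant and stable. Every discrepancy $D\preceq\gamma_k$, including $\gamma_k$ itself, is dimension-free.
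\end{proposition}
\begin{proof}
Invariance is clear. In both cases $k(x,x)=1$, and $k(x,y)\to1$ uniformly in $x,y$ and $d$ as the distance between $x$ and $y$ tends to zero. For (\ref{Eq:product}) this holds because, by compactness, for each $\varepsilon>0$ we have $\|\kappa(\cdot,u)-\kappa(\cdot,v)\|^2\le\varepsilon+C_\varepsilon\rho(u,v)$. For any coupling $(X,X')$ of $\PP$ and $\PP'$ we have $\gamma_k(\PP,\PP')\le\EE\sqrt{2-2k(X,X')}$. Stability follows from Markov's inequality and the triangle inequality.

Next, $\EE\gamma_k^2(\widehat\PP_n,\PP)\le1/n$. Suppose $D\ge\varepsilon$ implies $\gamma_k\ge\delta$. By Markov's inequality, the test that rejects when $\gamma_k(\widehat\PP_n,\widehat\QQ_n)>\delta/2$ has both errors at most $4/(\delta\sqrt n)$. So (\ref{Eq:test}) holds for $n\ge256/\delta^2$.
\end{proof}

We use one standard representation throughout. For a bounded continuous map $\Phi$ into a Hilbert space, expanding $e^{2\sigma\langle\Phi(x),\Phi(y)\rangle}$ gives
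\begin{equation}\label{Eq:expansion}
\iint e^{-\sigma\|\Phi(x)-\Phi(y)\|^2}d\Delta(x)\,d\Delta(y)
=\sum_{j\ge0}\frac{(2\sigma)^j}{j!}\Big\|\int e^{-\sigma\|\Phi\|^2}\Phi^{\otimes j}\,d\Delta\Big\|^2.
\end{equation}
In the Euclidean setting we take $\Phi(x)=x$, and also define
\begin{equation}\label{Eq:moments}
\mu_m(\PP,\QQ):=\max_{j+2l\le m}\Big\|\int\|x\|^{2l}x^{\otimes j}\,d\Delta(x)\Big\|.
\end{equation}
The factors $\|x\|^{2l}$ would be redundant in a fixed dimension. Here they are needed, because a matrix of small Hilbert--Schmidt norm can have a large trace.

\section{Conditions for Maximal Kernels}\label{Sec:Maximal}
This section determines when the last assertion of Proposition~\ref{Pro:basic} has a converse. Table~\ref{Tab:summary} lists the outcome for common kernels.

\begin{definition}[Maximal kernel]
A kernel $k$ of the form (\ref{Eq:radial}) or (\ref{Eq:product}) is maximal if $D\preceq\gamma_k$ for every invariant, stable and dimension-free discrepancy $D$ in the corresponding setting.
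\end{definition}

By Proposition~\ref{Pro:basic}, if $k$ is maximal and $D$ is invariant and stable, then
\[
D\text{ is dimension-free}\quad\Longleftrightarrow\quad D\preceq\gamma_k.
\]
Any two maximal kernels in the same setting give uniformly equivalent distances.

\begin{table}[t]
\centering
\small
\begin{tabular}{|lllc|}\hline
Symmetry & Kernel & Reason & Maximal\\\hline\hline
Rotations & Mat\'ern, including $e^{-\|x-y\|_2}$ & $S_k=(0,\infty)$ & Yes\\
Rotations & Inverse multiquadric & $S_k=(0,\infty)$ & Yes\\
Rotations & Gaussian, or a finite mixture & $S_k$ finite & No\\
Rotations & Mixture over $\sigma=1,2,4,8,\dots$ & $\sum1/\sigma<\infty$ & No\\\hline
Permutations & $e^{-\sigma\|x-y\|_1/d}$ on $[0,1]^d$ & $\kappa$ characteristic & Yes\\
Permutations & $e^{-\sigma\,\mathrm{Hamming}(x,y)/d}$ on strings & $\kappa$ characteristic & Yes\\
Permutations & $e^{-\sigma\|x-y\|_2^2/d}$ on $[0,1]^d$ & $\kappa$ linear & No\\\hline
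\end{tabular}
\caption{Consequences of Theorem~\ref{Thm:radial} (upper part) and Theorem~\ref{Thm:product} (lower part). All the kernels listed are characteristic in each dimension.}\label{Tab:summary}
\end{table}

We begin with a characteristic kernel that is not maximal.

\begin{example}[Gaussian kernel]\label{Exm:gaussian}
Let $\PP$ be uniform on the sphere of radius $1/\sqrt2$ in $\RR^d$. Let $\QQ$ put mass $w=1/(1+e^{\sigma/2})$ at the origin and spread the rest uniformly on the unit sphere. The norm of one observation tells the two apart. However, inner products of independent draws tend to zero as $d\to\infty$, so
\[
\gamma_\sigma(\PP,\QQ)\to\big|e^{-\sigma/2}-w-(1-w)e^{-\sigma}\big|=0.
\]
\end{example}
The example uses the fact that high-dimensional noise only rescales a Gaussian kernel, which is familiar from kernel random matrices \citep{ElKaroui-10}. A Gaussian kernel sees the law of the squared length of such noise through a single value of its Laplace transform. The next theorem shows that this is the only obstruction.

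\subsection{Characterization for radial kernels}
\begin{theorem}[Rotations]\label{Thm:radial}
A radial kernel $k$ is maximal if and only if
\begin{equation}\label{Eq:muntz}
\sum_{\sigma\in S_k}\frac1{1+\sigma}=\infty.
\end{equation}
\end{theorem}
The sum is infinite whenever $S_k$ is uncountable. This covers the Mat\'ern kernels, for which $\nu$ has density proportional to $\sigma^{-\beta-1}e^{-c/\sigma}$, and the inverse multiquadrics, for which the density is proportional to $\sigma^{\beta-1}e^{-c\sigma}$, with $\beta,c>0$. M\"untz conditions have appeared before for dot product kernels, where they restrict the degrees in a power series \citep{Dahmen-87}. Condition (\ref{Eq:muntz}) restricts the bandwidths, and it has no effect in any fixed dimension.

The remaining radial kernels can also be compared completely.

\begin{corollary}\label{Cor:order}
For radial kernels $k'$ and $k$, we have $\gamma_{k'}\preceq\gamma_k$ if and only if $S_k$ satisfies (\ref{Eq:muntz}) or $S_{k'}\subset S_k$. In particular, Gaussian kernels with different bandwidths give incomparable distances.
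\end{corollary}

\subsection{Characterization for product kernels}
Many procedures use the coordinates of the data and are not rotation invariant. The class of competitors is then much larger, but its strongest member is still a kernel distance.

\begin{theorem}[Permutations]\label{Thm:product}
The product kernel (\ref{Eq:product}) is maximal if and only if $\kappa$ is characteristic on $\XX$.
\end{theorem}
The kernel $\min(u,v)$ is characteristic on $[0,1]$, since the derivative of an embedded measure is its survival function. Hence one Laplacian kernel, with any fixed $\sigma$, controls every stable dimension-free discrepancy on $[0,1]^d$ that ignores the order of the coordinates. This gives a general form to the advantage of $\ell_1$-based tests found in particular models by \citet{Zhu-21}.

\subsection{Proofs}
Both sufficiency proofs have two steps. We first show that if $\gamma_k$ is small, then the invariants of a sample have nearly the same law under the null and the alternative, in the weak sense. This is not enough, because a test may be discontinuous. We then perturb the measures slightly, so that these laws become close in total variation. The use of sample invariants is in the spirit of the limit theories for Gram arrays \citep{Dovbysh-82} and for measures on discrete cubes \citep{Coja-21}, although we need no results from them.

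\begin{lemma}\label{Lem:test}
Let $D$ be invariant, stable and dimension-free, and let $\varepsilon>0$. There are $n$, $\eta\in(0,1)$, and for each $d$ a $G_d$-invariant Borel test $\varphi$ on $M_d^{2n}$, with the following property. If $D(\PP,\QQ)\ge2\varepsilon$, then $W(\PP,\QQ)>3\eta$, and
\begin{equation}\label{Eq:gap}
(\PP'^{\,n}\otimes\QQ'^{\,n})\varphi-(\PP'^{\,n}\otimes\PP'^{\,n})\varphi\ge\tfrac12
\end{equation}
whenever $W(\PP,\PP')\le3\eta$ and $W(\QQ,\QQ')\le3\eta$.
\end{lemma}
\begin{proof}
Choose $\eta$ so that perturbations of size $3\eta$ change $D$ by at most $\varepsilon$. Since $D(\PP,\PP)=0$, the first claim follows, and $D(\PP',\QQ')\ge\varepsilon$. Take a test satisfying (\ref{Eq:test}) and average it over $G_d$, acting simultaneously on all $2n$ points. Both hypotheses are invariant, so the average still satisfies (\ref{Eq:test}). This is the usual Hunt--Stein reduction.
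\end{proof}

\begin{lemma}\label{Lem:moments}
If (\ref{Eq:muntz}) holds and $\gamma_k(\PP_i,\QQ_i)\to0$, then $\mu_m(\PP_i,\QQ_i)\to0$ for every $m$.
\end{lemma}
\begin{proof}
Fix $j$ and $l$, let $A_i$ be any unit tensors of order $j$, and put
\[
g_i(z):=\int e^{-z\|x\|^2}\langle A_i,x^{\otimes j}\rangle\,d\Delta_i(x).
\]
These functions are entire, with $|g_i(z)|\le2e^{|z|}$ everywhere and $|g_i|\le2$ on the right half-plane. By (\ref{Eq:mixture}) and (\ref{Eq:expansion}), $\int\sigma^jg_i(\sigma)^2\,d\nu(\sigma)\to0$. Let $g$ be a locally uniform limit of a subsequence. By Fatou's lemma and continuity, $g$ vanishes on $S_k$.

If $g$ were not identically zero, it would have finitely many zeros in $(0,1]$, and its zeros in $(1,\infty)$ would have summable reciprocals by Theorem~\ref{Thm:complex}(i). This contradicts (\ref{Eq:muntz}). By Montel's theorem $g_i\to0$ locally uniformly, so $g_i^{(l)}(0)\to0$. Finally, choose $A_i$ in the direction of $\int\|x\|^{2l}x^{\otimes j}d\Delta_i$.
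\end{proof}

The next lemma is the classical converse of M\"untz's theorem. The construction is of the kind used by \citet{Luxemburg-71}.

\begin{lemma}\label{Lem:annihilate}
Let $S\subset(0,\infty)$ satisfy $\sum_{\sigma\in S}(1+\sigma)^{-1}<\infty$. There are probability measures $\lambda^+,\lambda^-$ on $[0,1]$ such that the positive zeros of $\sigma\mapsto\int e^{-\sigma s}\,d(\lambda^+-\lambda^-)(s)$ are exactly the points of $S$.
\end{lemma}
\begin{proof}
Enumerate $S$ as $(\sigma_j)$ and choose $J$ with $\sum_{j>J}5/\sigma_j\le1/8$. With $\operatorname{sh}(z):=\sinh(z)/z$, define
\[
F(z):=z\prod_{j\le J}(z-\sigma_j)\cdot\operatorname{sh}\Big(\frac z{4(J+2)}\Big)^{J+2}\cdot\prod_{j>J}\Big(1-\frac{z^2}{\sigma_j^2}\Big)\operatorname{sh}\Big(\frac{2z}{\sigma_j}\Big)^2.
\]
The last product converges locally uniformly, and its $j$th factor is at most $e^{5|z|/\sigma_j}$ in modulus. So $F$ is entire and $|F(z)|\le Ce^{|z|/2}$. At $z=\sqrt{-1}\,t\sigma_j$ with $t$ real, that factor equals
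\[
(1+t^2)\Big(\frac{\sin2t}{2t}\Big)^2\le\cos^2t\,(1+\sin^2t)\le1.
\]
Hence $F(z)=O(1/|z|)$ on the imaginary axis. By Theorem~\ref{Thm:complex}(ii), $e^{-z/2}F(z)=\int_0^1e^{-zs}u(s)\,ds$ for a non-zero $u\in L^2[0,1]$. The function $u$ is real because $F$ is real on $\RR$, and $\int u=F(0)=0$. The positive zeros of $F$ are the points of $S$. Take $\lambda^\pm$ to be the normalized positive and negative parts of $u$.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{Thm:radial})}
($\Leftarrow$) Suppose that $D$ is invariant, stable and dimension-free, that $\gamma_k(\PP_i,\QQ_i)\to0$, and that $D(\PP_i,\QQ_i)\ge2\varepsilon$. Take $n,\eta$ and $\varphi$ from Lemma~\ref{Lem:test}, and put $N=2n$. If $d_i$ were constant along a subsequence, Lemma~\ref{Lem:moments} and the Weierstrass theorem would give $\Delta_i\to0$ weakly on a compact set. Then $W(\PP_i,\QQ_i)\to0$, contrary to Lemma~\ref{Lem:test}. So $d_i\to\infty$.

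\emph{Step 1.} Consider the Gram matrix $(\langle x_s,x_t\rangle)_{s,t\le N}$ of the sample. Take a monomial of degree $r$ in its entries, and fix all the points but one. As a function of the remaining point $x$, the monomial equals $\|x\|^{2l}\langle A,x^{\otimes j}\rangle$ with $\|A\|\le1$ and $j+2l\le2r$. Replacing $\QQ_i$ by $\PP_i$ in one position at a time, we find that its expectations under $\PP_i^n\otimes\QQ_i^n$ and $\PP_i^n\otimes\PP_i^n$ differ by at most $n\mu_{2r}(\PP_i,\QQ_i)$. This tends to zero by Lemma~\ref{Lem:moments}. The entries are bounded, so along a subsequence the two Gram matrices converge in distribution to the same limit.

\emph{Step 2.} Let $E_i\subset\RR^{d_i}$ be spanned by $N$ orthonormal eigenvectors for the smallest eigenvalues of $\int xx^T\,d(\PP_i+\QQ_i)$, and let $\Pi_i$ project onto $E_i^\perp$. The trace is at most $2$, so
\begin{equation}\label{Eq:room}
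\int\|x-\Pi_ix\|^2\,d(\PP_i+\QQ_i)(x)\le2N/d_i\to0.
\end{equation}
Let $\xi$ be uniform on the unit ball of $E_i$ and independent of $X$. Define $\PP_i'$ and $\QQ_i'$ as the laws of $(1-\eta)\Pi_iX+\eta\xi$ for $X\sim\PP_i$ and $X\sim\QQ_i$. They are supported in $B_{d_i}$, and for large $i$ they are within $3\eta$ of $\PP_i$ and $\QQ_i$. The Gram matrix of a perturbed sample is
\begin{equation}\label{Eq:gram}
(1-\eta)^2\big(\langle\Pi_iX_s,\Pi_iX_t\rangle\big)_{s,t}+\eta^2\big(\langle\xi_s,\xi_t\rangle\big)_{s,t}.
\end{equation}
By Step 1 and (\ref{Eq:room}), the first term has the same limit law under both hypotheses. The second term is independent of the first, and its law depends neither on $i$ nor on the hypothesis. This law has a density on the symmetric $N\times N$ matrices, since $Z\mapsto Z^TZ$ is a submersion at each invertible $N\times N$ matrix.

Translation is continuous in $L^1$, so convolution with a fixed density turns weak convergence into convergence in total variation. The two laws of (\ref{Eq:gram}) therefore have total variation distance tending to zero. An invariant test is a Borel function of the Gram matrix $G$, because an orthogonal map carries the sample to the columns of $G^{1/2}$. This contradicts (\ref{Eq:gap}).

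($\Rightarrow$) Suppose (\ref{Eq:muntz}) fails, and apply Lemma~\ref{Lem:annihilate} to $S_k$. Let $\PP_d$ and $\QQ_d$ be the rotation invariant measures on $B_d$ under which $\|x\|^2$ has law $\lambda^+$ and $\lambda^-$. Inner products of independent draws tend to zero in probability, so
\begin{equation}\label{Eq:shells}
\gamma_\sigma(\PP_d,\QQ_d)\to\Big|\int e^{-\sigma s}\,d(\lambda^+-\lambda^-)(s)\Big|\qquad(d\to\infty).
\end{equation}
By (\ref{Eq:mixture}) and dominated convergence, $\gamma_k(\PP_d,\QQ_d)\to0$. Choose a positive $\sigma_0\notin S_k$ and put $f(x)=e^{-\sigma_0\|x\|^2}$. The discrepancy $|\PP f-\QQ f|$ is invariant, stable and dimension-free, and it takes the same positive value at every $(\PP_d,\QQ_d)$.
\end{proof}

\begin{proof}\textbf{(Corollary~\ref{Cor:order})}
If (\ref{Eq:muntz}) holds, use Proposition~\ref{Pro:basic} and Theorem~\ref{Thm:radial}. Otherwise $S_k$ is discrete, so each of its points is an atom of $\nu$. Thus $\gamma_k\to0$ implies $\gamma_\sigma\to0$ for every $\sigma\in S_k$. If $S_{k'}\subset S_k$, dominated convergence gives $\gamma_{k'}\to0$. If not, the mixing measure of $k'$ gives positive mass to the complement of $S_k$. Then (\ref{Eq:shells}) shows that $\gamma_{k'}(\PP_d,\QQ_d)$ has a positive limit while $\gamma_k(\PP_d,\QQ_d)\to0$.
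\end{proof}

\begin{proof}\textbf{(Theorem~\ref{Thm:product})}
($\Leftarrow$) Again suppose that $\gamma_k(\PP_i,\QQ_i)\to0$ and $D(\PP_i,\QQ_i)\ge2\varepsilon$. Take $n,\eta,\varphi$ from Lemma~\ref{Lem:test}, and put $N=2n$.

\emph{Step 1.} For $h\in C(\XX)$ and $w\in[-1,1]^d$, put $\ell_{h,w}(x):=d^{-1}\sum_aw_ah(x_a)$. We claim that for any fixed $h_1,\dots,h_r\in C(\XX)$,
\begin{equation}\label{Eq:additive}
\sup_{w_1,\dots,w_r}\Big|\int\prod_{j=1}^r\ell_{h_j,w_j}\,d\Delta_i\Big|\to0.
\end{equation}
If $h\in\HH_\kappa$, then $\ell_{h,w}$ is the inner product of $\Phi$ with a vector of norm at most $\|h\|_{\HH_\kappa}$. So (\ref{Eq:expansion}) proves (\ref{Eq:additive}) for $h_j\in\HH_\kappa+\RR$, with $e^{-\|\Phi\|^2}\Delta_i$ in place of $\Delta_i$. A measure annihilating $\HH_\kappa+\RR$ is a multiple of a difference of two probability measures with the same embedding, and hence is zero. Thus $\HH_\kappa+\RR$ is dense in $C(\XX)$, and the weighted statement holds for all continuous $h_j$. Finally, $\|\Phi\|^2=\ell_{h,w}$ for $h(u)=\kappa(u,u)$ and $w=(1,\dots,1)$. Multiplying by the power series of $e^{\|\Phi\|^2}$, which converges uniformly in $x$ and $d$, removes the weight.

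If $d_i$ were constant along a subsequence, (\ref{Eq:additive}) would apply to all products $\prod_ah_a(x_a)$ and give $W(\PP_i,\QQ_i)\to0$. So $d=d_i\to\infty$.

\emph{Step 2.} Choose a finite set $A\subset\XX$ with $|A|\ge2$ and a continuous partition of unity $(h_\alpha)_{\alpha\in A}$, with $h_\alpha$ supported within distance $\eta$ of $\alpha$. Put $m=\lfloor\eta d\rfloor$ and $L=4N^2$. Given a table $\Xi\in A^{L\times m}$, perturb a point $x\in\XX^d$ as follows. Independently for each $a\le d-m$, replace $x_a$ by $\alpha$ with probability $h_\alpha(x_a)$. Replace the last $m$ coordinates by a uniformly chosen row of $\Xi$. This moves $x$ by at most $2\eta$. So (\ref{Eq:gap}) holds for the perturbed measures, for every $\Xi$, and hence on average over a random $\Xi$. To generate $\Xi$, draw $p$ uniformly from the simplex of probability vectors on $A^L$, and then draw the $m$ columns independently from $p$.

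A perturbed sample is an $N\times d$ array with entries in $A$. An invariant test depends only on the numbers of columns equal to each pattern in $A^N$. Write this vector of counts as $c'+c''$, where $c'$ counts the first $d-m$ columns and $c''$ the last $m$. These two vectors are independent, and the law of $c''$ is the same under both hypotheses.

Given the original sample, the entry of $c'/d$ for the pattern $(\alpha_1,\dots,\alpha_N)$ has variance at most $1/d$ and mean
\[
\frac1d\sum_{a\le d-m}\ \prod_{t\le N}h_{\alpha_t}(X_{t,a}).
\]
As a function of any one point $X_t$, this mean has the form $\ell_{h_{\alpha_t},w}$. By (\ref{Eq:additive}) and replacement of one point at a time, each moment of $c'/d$ differs by $o(1)$ under the two hypotheses. Along a subsequence the two laws have a common limit. We can therefore couple the two versions of $c'$ so that their difference is $o(d)$ in probability. The entries of this difference sum to zero.

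The $N$ chosen rows of $\Xi$ are distinct with probability at least $1-N^2/(2L)=7/8$. Given this event, the marginal of $p$ on these rows is Dirichlet on $K=|A|^N$ categories, with all parameters equal to $b=|A|^{L-N}\ge2$. The conditional probability that $c''=c$ is then
\[
\binom{m+Kb-1}{Kb-1}^{-1}\prod_{j=1}^K\binom{c_j+b-1}{b-1}=m^{1-K}\big(f(c/m)+o(1)\big),
\]
uniformly over the $O(m^{K-1})$ possible values of $c$. Here $f(u)$ is a constant times $\prod_j(u_j)_+^{b-1}$, which is uniformly continuous on the hyperplane $\sum_ju_j=1$. Translating this law by an integer vector of size $o(m)$ and sum zero thus changes it by $o(1)$ in total variation. Hence the average of the left side of (\ref{Eq:gap}) is at most $1/8+o(1)$, a contradiction.

($\Rightarrow$) Let $p_0\ne p_1$ be probability measures on $\XX$ with the same embedding $v\in\HH_\kappa$. Put $p_2=(p_0+p_1)/2$ and $s_j=\int\kappa(u,u)\,dp_j(u)$. Choose $w\in[0,1]$ with $e^{-s_2}=we^{-s_0}+(1-w)e^{-s_1}$, and let $\PP_d=p_2^d$ and $\QQ_d=wp_0^d+(1-w)p_1^d$. For independent $X\sim p_j^d$ and $Y\sim p_l^d$, the law of large numbers gives $k(X,Y)\to e^{2\|v\|^2-s_j-s_l}$ in probability. Therefore $\gamma_k(\PP_d,\QQ_d)\to0$.

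Choose a Lipschitz $h$ with $p_0h\ne p_1h$, and put $f(x)=|d^{-1}\sum_ah(x_a)-p_2h|$. The discrepancy $|\PP f-\QQ f|$ is invariant, stable and dimension-free. At $(\PP_d,\QQ_d)$ it tends to $|p_0h-p_1h|/2>0$.
\end{proof}

\section{Distributions with Small $\gamma_k$}\label{Sec:Small}
From now on we work in the Euclidean setting. By Theorem~\ref{Thm:radial}, the pairs that are close for a maximal kernel are close for every invariant, stable and dimension-free discrepancy. We now describe these pairs. Define
\[
\omega(\PP,\QQ):=\inf\Big\{\EE\big|\|X\|-\|Y\|\big|+\sup_{\|w\|\le1}\EE|\langle w,X-Y\rangle|\Big\},
\]
where the infimum is over couplings of $X\sim\PP$ and $Y\sim\QQ$. Without the first term, this is an $L^1$ version of the one-dimensional subspace robust distance of \citet{Paty-19}.

For a finite-dimensional subspace $V\subset\ell_2$ with projection $\Pi_V$, put $\Psi_V(x):=(\Pi_Vx,\|x-\Pi_Vx\|)\in V\oplus\RR$, and let
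\[
W^{[q]}(\PP,\QQ):=\sup_{\dim V<q}W(\Psi_V\PP,\Psi_V\QQ).
\]
Any two points $x,y$ can be brought to distance $\|\Psi_V(x)-\Psi_V(y)\|$ by applying to one of them an orthogonal map that fixes $V$ pointwise. Consequently,
\begin{equation}\label{Eq:junta}
|\PP f-\QQ f|\le W^{[q]}(\PP,\QQ)\quad\text{if $f$ is $1$-Lipschitz and depends only on $\Psi_V$, $\dim V<q$.}
\end{equation}
This holds for $f$ on $B$, and also for $f$ on $B_d$ when $V\subset\RR^d$.

\begin{theorem}[Coupling characterization]\label{Thm:coupling}
Let $k$ be a maximal radial kernel. For any sequence of pairs, the following are equivalent:
\begin{itemize}
\item[(i)] $\gamma_k(\PP_i,\QQ_i)\to0$;
\item[(ii)] $W^{[q]}(\PP_i,\QQ_i)\to0$ for every fixed $q$;
\item[(iii)] $\omega(\PP_i,\QQ_i)\to0$.
\end{itemize}
\end{theorem}
\citet[Proposition 20]{Sriperumbudur-10} bounded $\gamma_k$ from above by a coupling cost. Theorem~\ref{Thm:coupling} gives a coupling cost for which the comparison holds in both directions, uniformly in $d$.

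For a quantitative statement we assume that, for some $a,b>0$,
\begin{equation}\label{Eq:tail}
d\nu(\sigma)\ge ae^{-b\sigma}\,d\sigma\quad\text{on }[1,\infty).
\end{equation}
All Mat\'ern and inverse multiquadric kernels satisfy this. An \emph{invariant Lipschitz statistic} is a $G_d$-invariant function $T:B_d^N\to\RR$ with $|T(x)-T(y)|\le N^{-1}\sum_t\|x_t-y_t\|$.

\begin{theorem}[Sharp comparison]\label{Thm:rate}
(i) Under (\ref{Eq:tail}) there is $C=C(a,b)$ with the following property. Let $T$ be an invariant Lipschitz statistic of $N$ points in any dimension. Let $\mathbf R$ and $\mathbf R'$ be products of $N$ measures, each equal to $\PP$ or $\QQ$. Then
\[
|\mathbf RT-\mathbf R'T|\le W^{[N]}(\PP,\QQ)\le\frac{CN}{\log\big(2/\gamma_k(\PP,\QQ)\big)}.
\]
(ii) There is an absolute $c>0$ with the following property. For every large $N$ and all sufficiently large $d$ there are $\PP_d,\QQ_d$ and an invariant Lipschitz statistic $T$ of $N$ points such that $\PP_d^NT-\QQ_d^NT\ge1/6$, while $\limsup_{d\to\infty}\gamma_k(\PP_d,\QQ_d)\le e^{-cN}$ for every radial kernel $k$.
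\end{theorem}

For pseudometrics this makes Theorem~\ref{Thm:radial} explicit, even within a single dimension.

\begin{corollary}\label{Cor:explicit}
Assume (\ref{Eq:tail}). Fix $d$, let $D\le W$ be an invariant pseudometric on the probability measures on $B_d$, and put $r_N:=\sup_\PP\EE D(\widehat\PP_N,\PP)$. Then, with $C=C(a,b)$,
\[
D(\PP,\QQ)\le4r_N+\frac{CN}{\log\big(2/\gamma_k(\PP,\QQ)\big)}\qquad\text{for all }N.
\]
If some test satisfies (\ref{Eq:test}) for $D$, $\varepsilon$ and $n$, then $r_N\le\varepsilon+1/(2n)$ for $N=4n^2$.
\end{corollary}

\subsection{Proofs}
The first lemma passes from moments to Lipschitz functions. See \citet{Kong-17} for an estimate of this type on the line.

\begin{lemma}\label{Lem:jackson}
There is an absolute $C$ such that $W^{[q]}\le Cq/m+e^{Cm}\mu_m$ for all integers $m\ge q\ge1$.
\end{lemma}
\begin{proof}
Since the bound increases with $q$, it suffices to treat $\dim V=q-1$. Identify $V\oplus\RR$ with $\RR^q$. Let $\widetilde\Delta$ be the image of $\Delta$ under $\Psi_V$, symmetrized in the last coordinate. It is supported in $B_q$ and has total variation at most $2$.

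We first bound its moments. If $g$ is standard Gaussian in $V$, then $\|\Pi_Vx\|^{2r}=\EE\langle g,x\rangle^{2r}/(2r-1)!!$, and for $2r\le m$,
\[
\frac{\EE\|g\|^{2r}}{(2r-1)!!}\le\prod_{t=0}^{r-1}\frac{q+2t}{1+2t}\le\binom{q-1+2r}{2r}\le4^m.
\]
For a unit vector $u=(w,\beta)\in V\oplus\RR$ and $j\le m$,
\[
\int\langle u,y\rangle^j\,d\widetilde\Delta(y)=\sum_{2l\le j}\binom j{2l}\beta^{2l}\sum_{r\le l}\binom lr(-1)^r\int\langle w,x\rangle^{j-2l}\|x\|^{2(l-r)}\|\Pi_Vx\|^{2r}\,d\Delta(x).
\]
Each integral on the right is at most $4^m\mu_m$ in absolute value, and the absolute values of the coefficients sum to at most $4^m$. By Taylor's formula,
\begin{equation}\label{Eq:fourier}
\sup_{\|u\|\le R}\Big|\int e^{\sqrt{-1}\langle u,y\rangle}\,d\widetilde\Delta(y)\Big|\le e^R16^m\mu_m+\frac{2R^m}{m!}.
\end{equation}

Let $h$ be $1$-Lipschitz on the half-ball $\Psi_V(B)$, with $h(0)=0$. Extend it evenly to $B_q$, and then to a $1$-Lipschitz function on $\RR^q$ with $|h|\le1$ that vanishes outside $2B_q$. Then $\int h\circ\Psi_V\,d\Delta=\int h\,d\widetilde\Delta$, and $\|h\|_{L^1}\le\operatorname{vol}(2B_q)\le(9/\sqrt q)^q$.

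Let $\zeta\in\RR^q$ have independent coordinates with density proportional to $(\sin(t/4)/t)^4$. This density has finite variance, and its characteristic function vanishes outside $[-1,1]$. Put $h_R(y):=\EE h(y+\sqrt q\,\zeta/R)$. Then $\|h-h_R\|_\infty\le Cq/R$. The Fourier transform of $h_R$ is bounded by $\|h\|_{L^1}$ and is supported in the cube $[-R/\sqrt q,R/\sqrt q]^q\subset RB_q$. By Fourier inversion, $|\int h_R\,d\widetilde\Delta|$ is at most the right side of (\ref{Eq:fourier}) multiplied by
\[
(2\pi)^{-q}(2R/\sqrt q)^q(9/\sqrt q)^q\le(3R/q)^q\le e^{3R}.
\]
Take $R=m/10$. Then $e^{3R}R^m/m!\le(e^{1.3}/10)^m\le e^{-m}$, and the lemma follows.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{Thm:coupling})}
Lemmas~\ref{Lem:moments} and~\ref{Lem:jackson} show that (i) implies (ii).

Next, let $V$ be spanned by the top $q-1$ eigenvectors of $\int xx^T\,d(\PP+\QQ)$, or let $V=\RR^d$ if $d<q$. The remaining eigenvalues are at most $2/q$. Lift an optimal coupling of $\Psi_V\PP$ and $\Psi_V\QQ$ to a coupling $(X,Y)$ of $\PP$ and $\QQ$. Both $\EE|\|X\|-\|Y\||$ and $\EE\|\Pi_V(X-Y)\|$ are at most $W^{[q]}$. For $w\perp V$ with $\|w\|\le1$, the Cauchy--Schwarz inequality gives $\EE|\langle w,X\rangle|+\EE|\langle w,Y\rangle|\le2/\sqrt q$. Thus $\omega\le2W^{[q]}+2/\sqrt q$, and (ii) implies (iii).

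Finally, for any coupling and any $z\in B_d$,
\[
\Big|\int e^{-\sigma\|x-z\|^2}d\Delta(x)\Big|\le2\sigma\Big(\EE\big|\|X\|-\|Y\|\big|+\EE|\langle z,X-Y\rangle|\Big).
\]
Integrating in $z$ gives $\gamma_\sigma^2\le4\sigma\omega$. By (\ref{Eq:mixture}) and dominated convergence, (iii) implies (i).
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{Thm:rate})}
\emph{(i)} Fix all the arguments of $T$ but one, and let $V$ be their span. As a function of the remaining argument, $NT$ is $1$-Lipschitz and depends only on $\Psi_V$. By (\ref{Eq:junta}), changing the law of one argument changes the expectation of $T$ by at most $W^{[N]}/N$. This proves the first inequality.

For the second, fix $m\ge1$, integers $j,l$ with $j+2l\le m$, and a unit tensor $A$ of order $j$. The entire function
\[
g(z):=\tfrac12e^{-4m}\int e^{-mz\|x\|^2}\langle A,x^{\otimes j}\rangle\,d\Delta(x)
\]
is bounded by one for $|z|\le4$. For $\sigma\ge m$ we have $(2\sigma)^j/j!\ge1$, so (\ref{Eq:expansion}) gives $|g(t)|\le\gamma_{mt}$ for $t\in[1,2]$. By (\ref{Eq:mixture}) and (\ref{Eq:tail}),
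\[
\int_1^2g(t)^2\,dt\le a^{-1}e^{2bm}\gamma_k^2.
\]
Let $\theta:=\max_{[1,2]}|g|\le1$. Cauchy's estimate gives $|g'|\le1/2$ on $[1,2]$, so the integral is at least $\theta^3/8$. By Theorem~\ref{Thm:complex}(iii) and Cauchy's estimate again, $|g^{(l)}(0)|\le l!\,2^l\theta^{c_0}\le m^l\theta^{c_0}$. Taking the supremum over $A,j,l$ yields
\[
\mu_m\le2e^{4m}\big(8a^{-1}e^{2bm}\gamma_k^2\big)^{c_0/3}.
\]
With Lemma~\ref{Lem:jackson}, this gives $W^{[N]}\le C_1N/m+e^{C_1m}\gamma_k^{c_1}$ for all $m\ge N$, where $c_1=2c_0/3$ and $C_1=C_1(a,b)$. Put $L=\log(2/\gamma_k)$ and $m=\lfloor c_1L/(2C_1)\rfloor$. If $m\ge N$, both terms are $O(N/L)$. If $m<N$, then $L=O(N)$, and the trivial bound $W^{[N]}\le2$ suffices.

\emph{(ii)} Put $q=\lfloor N/200\rfloor$ and $m=\lfloor c_2q\rfloor$, where the absolute constant $c_2>0$ is so small that $\binom{q+m}m\le e^{q/100}$. Let $\QQ_0$ be uniform on the unit sphere of $\RR^q$. By Carath\'eodory's theorem, some probability measure $\PP_0$ on this sphere has the same moments up to degree $m$ and is supported on a set $\mathcal C$ of at most $\binom{q+m}m$ points.

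Let $\xi$ be uniform on the unit sphere of the orthogonal complement of $\RR^q$ in $\RR^d$. Let $\PP_d$ and $\QQ_d$ be the laws of $\frac12U+\frac{\sqrt3}2\xi$, with $U$ independent of $\xi$ and distributed as $\PP_0$ and $\QQ_0$. As $d\to\infty$,
\[
\gamma_\sigma^2(\PP_d,\QQ_d)\to e^{-2\sigma}\sum_{j>m}\frac{(2\sigma)^j}{j!}\,4^{-j}\Big\|\int u^{\otimes j}\,d(\PP_0-\QQ_0)(u)\Big\|^2\le4^{-m}.
\]
Hence $\limsup_d\gamma_k\le2^{-m}$ for every radial kernel. Define
\[
T(x_1,\dots,x_N):=\sup_J\frac1N\sum_{t=1}^N\max_{v\in\mathcal C}\langle Jv,x_t\rangle,
\]
where $J$ ranges over the linear contractions from $\RR^q$ to $\RR^d$. This is an invariant Lipschitz statistic. Taking $J$ to be the inclusion shows that $T\ge1/2$ under $\PP_d^N$.

Under $\QQ_d^N$ we bound the contributions of the $\xi_t$ and the $U_t$ separately. Since $J$ has Hilbert--Schmidt norm at most $\sqrt q$, the first is at most
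\[
\sup_J\frac1N\sum_t\|J^T\xi_t\|\le\sqrt{q/N}\,\Big\|\sum_t\xi_t\xi_t^T\Big\|_{\mathrm{op}}^{1/2}.
\]
The $\xi_t$ become orthonormal as $d\to\infty$, so this has expectation below $0.08$ for large $d$. For the second we may take $J$ to be a $q\times q$ contraction. These have a $\frac14$-net in operator norm with at most $9^{q^2}$ elements. For fixed $J$ and $v_1,\dots,v_N\in\mathcal C$, the variable $N^{-1}\sum_t\langle Jv_t,U_t\rangle$ is centered and sub-Gaussian with variance proxy $1/(qN)$. Its expected maximum over the net and over $\mathcal C^N$ is therefore at most
\[
\sqrt{2\big((q/N)\log9+1/100\big)}<0.21.
\]
Altogether $\QQ_d^NT\le0.08+\frac12(0.25+0.21)<1/3$.
\end{proof}

\begin{proof}\textbf{(Corollary~\ref{Cor:explicit})}
The function $\frac12D(\widehat\PP_N,\widehat\QQ_N)$ is an invariant Lipschitz statistic of $2N$ points. If $\widehat\PP_N'$ is an independent copy of $\widehat\PP_N$, then
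\[
D(\PP,\QQ)\le2r_N+\EE D(\widehat\PP_N,\widehat\QQ_N)\le2r_N+\EE D(\widehat\PP_N,\widehat\PP_N')+2W^{[2N]}\le4r_N+2W^{[2N]}.
\]
Now apply Theorem~\ref{Thm:rate}(i). For the last claim, take $N=4n^2$. In $n$ draws from $\widehat\PP_N$, an index is repeated with probability at most $1/8$, and otherwise the draws are distributed as $\PP^n$. Hence $\EE(\widehat\PP_N^{\,n}\otimes\PP^n)\varphi\le3/8$, and (\ref{Eq:test}) shows that $D(\widehat\PP_N,\PP)\ge\varepsilon$ has probability at most $1/2$. Changing one observation changes $D(\widehat\PP_N,\PP)$ by at most $2/N$, so its variance is at most $1/N$. A mean and a median differ by at most one standard deviation, which gives the claim.
\end{proof}

\section{Comparison with Integral Probability Metrics}\label{Sec:IPM}
Theorem~\ref{Thm:radial} leaves open whether a stronger distance could be obtained by letting the sample size grow very slowly with $d$. For IPMs it cannot.

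\begin{theorem}[Dichotomy]\label{Thm:dichotomy}
Let $k$ be a maximal radial kernel. Let $\FF$ be a class of $1$-Lipschitz functions on $B$ that is closed under composition with orthogonal maps of $\ell_2$. Exactly one of the following holds.
\begin{itemize}
\item[(i)] $\gamma_\FF\preceq\gamma_k$.
\item[(ii)] There is $\varepsilon>0$ such that every $B_d$ contains distinct points $z_1,\dots,z_d$ with
\[
\gamma_\FF(\PP,\QQ)\ge\frac\varepsilon2\sum_{t=1}^d|\PP\{z_t\}-\QQ\{z_t\}|
\]
for all $\PP,\QQ$ supported on these points.
\end{itemize}
\end{theorem}
In case (ii), a test for $\gamma_\FF$ tests the closeness of two distributions on $d$ points in total variation. At a small constant separation this requires $\Omega(d^{2/3})$ samples \citep{Chan-14}.

\begin{proof}
For $f\in\FF$ and a finite-dimensional $V$, put
\[
\operatorname{osc}_V(f):=\sup\{f(x)-f(x'):\Psi_V(x)=\Psi_V(x')\}.
\]
Suppose first that for every $\varepsilon>0$ there is $q$ such that each $f\in\FF$ has $\operatorname{osc}_V(f)\le\varepsilon$ for some $V$ with $\dim V<q$. Let $f_V:=\sup_Uf\circ U$, where $U$ ranges over the orthogonal maps fixing $V$ pointwise. Then $f_V$ is $1$-Lipschitz, depends only on $\Psi_V$, and satisfies $0\le f_V-f\le\varepsilon$. By (\ref{Eq:junta}), $\gamma_\FF\le\varepsilon+W^{[q]}$, and Theorem~\ref{Thm:coupling} gives (i).

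Otherwise there is $\varepsilon>0$ such that, for every $q$, some $f\in\FF$ has $\operatorname{osc}_V(f)>\varepsilon$ for all $V$ with $\dim V<q$. Apply this repeatedly, taking $V$ to be the span of the points already chosen. We obtain arbitrarily long finite sequences of pairs, each sequence with its own $f$, such that
\begin{equation}\label{Eq:pairs}
f(x_t)-f(x_t')>\varepsilon,\qquad\|x_t\|=\|x_t'\|,\qquad x_t-x_t'\perp x_s,x_s'\quad(s<t).
\end{equation}
These properties pass to subsequences, and the range of $f$ has length at most $2$. By Ramsey's theorem, for every $m$ there is such a sequence of length $m$ in which
\[
f(x_t),\qquad\|x_t\|^2,\qquad\langle x_s,x_t\rangle,\qquad\langle x_s',x_t\rangle\qquad(s<t)
\]
are within $1/m$ of constants $c_m,r_m,a_m,a_m'$. The vectors $x_s-x_s'$ are mutually orthogonal and have norm at most $2$. Bessel's inequality gives $\sum_{s<m}\langle x_s-x_s',x_m\rangle^2\le4$, so $a_m-a_m'\to0$. Along a subsequence, $r_m\to r$ and $a_m\to a$.

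Fix $d$ and choose $y_t\in\{x_t,x_t'\}$ for $t\le d$. By (\ref{Eq:pairs}), $\langle y_s,y_t\rangle=\langle y_s,x_t\rangle$ for $s<t$. So, whatever the choice, the Gram matrix of $(y_t)$ converges to the matrix $G$ with $r$ on the diagonal and $a$ elsewhere. Let $z_1,\dots,z_d\in B_d$ be the columns of $G^{1/2}$. The matrix square root is continuous, so there are orthogonal maps $U$ of $\ell_2$ with $\max_t\|Uz_t-y_t\|\to0$ as $m\to\infty$.

Given numbers $\delta_t$ with sum zero, choose $y_t=x_t$ when $\delta_t\ge0$ and $y_t=x_t'$ otherwise. Then
\[
\sum_t\delta_tf(Uz_t)=\sum_t\delta_t\big(f(y_t)-c_m\big)+o(1)\ge\frac\varepsilon2\sum_t|\delta_t|-o(1).
\]
Since $f\circ U\in\FF$, the $z_t$ are distinct and (ii) holds.

Finally, (i) makes $\gamma_\FF$ dimension-free by Proposition~\ref{Pro:basic}. The lower bound quoted above rules this out in case (ii).
\end{proof}

\section{Conclusion and Discussion}
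We have shown that, among invariant and stable discrepancies, those with dimension-free two-sample tests are exactly those controlled by one kernel distance. We identified the radial and product kernels that give this distance. In the Euclidean case we also described it by couplings and found the sharp order of its comparison with Lipschitz statistics. We close with remarks on kernel choice and on the limits of these results.

\citet[Section 6]{Sriperumbudur-10} proposed maximizing $\gamma_\sigma$ over the bandwidth, because a badly chosen $\sigma$ makes it small. Example~\ref{Exm:gaussian} gives a further reason, since every fixed $\sigma$ fails even on data of unit scale. The supremum over a compact interval of positive length is uniformly equivalent to the maximal distance. Indeed, it dominates the uniform mixture over that interval, and $\gamma_\sigma^2\le4\sigma\omega$. By (\ref{Eq:shells}), the supremum over a fixed finite grid is strictly weaker.

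None of the assumptions in Theorem~\ref{Thm:radial} can be dropped.
\begin{itemize}
\item \emph{Invariance.} For $f(x)=\|x\|_\infty$, the discrepancy $|\PP f-\QQ f|$ is stable and dimension-free. It separates the uniform measure on the coordinate vectors from the uniform measure on the sphere, although $\omega\le2/\sqrt d$ for this pair.
\item \emph{Stability.} The kernel $\mathbf 1\{x=y\}$ gives an invariant dimension-free distance that separates arbitrarily close Dirac measures.
\item \emph{Boundedness.} On $\RR^d$, the IPM generated by the functions $\min\{1,(\|x\|-t)_+\}$, $t\ge0$, is invariant, stable and dimension-free. It separates the uniform measures on the segments $[0,L]$ and $[L,2L]$ of an axis, whose distance tends to zero as $L\to\infty$ for every radial kernel.
\end{itemize}

Two quantitative questions remain open. For pseudometrics with arbitrary tests, Corollary~\ref{Cor:explicit} gives a lower bound on $\gamma_k$ of order $e^{-Cn^2}$ at fixed accuracy, and we do not know whether $n^2$ can be replaced by $n$. In the product setting we have not determined the order of the comparison.

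\appendix
\section*{Appendix A. Supplementary Results}
We state the facts from complex analysis used above. See \citet[Chapters 15 and 19]{Rudin-87} for the first two and \citet[Section 4.3]{Ransford-95} for the third.

\begin{theorem}\label{Thm:complex}
(i) (Blaschke) If $g\not\equiv0$ is bounded and holomorphic on $\{\operatorname{Re}z>0\}$, then its zeros satisfy $\sum_j\operatorname{Re}z_j/(1+|z_j|^2)<\infty$.

(ii) (Paley--Wiener) If $F$ is entire, $|F(z)|\le Ce^{\tau|z|}$, and $F$ is square integrable on the imaginary axis, then $F(z)=\int_{-\tau}^\tau e^{-zt}u(t)\,dt$ for some $u\in L^2[-\tau,\tau]$.

(iii) (Two constants) There is an absolute $c_0>0$ with the following property. If $g$ is holomorphic with $|g|\le1$ on $\{|z|<4\}$, then $|g(z)|\le(\max_{[1,2]}|g|)^{c_0}$ for $|z|\le1/2$.
\end{theorem}
In (iii), $c_0$ is the minimum over $|z|\le1/2$ of the harmonic measure of $[1,2]$ in the slit disc.

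\begin{thebibliography}{99}

\bibitem[Arora et~al.(2017)]{Arora-17}
S.~Arora, R.~Ge, Y.~Liang, T.~Ma, and Y.~Zhang.
Generalization and equilibrium in generative adversarial nets (GANs).
In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Boedihardjo(2024)]{Boedihardjo-24}
M.~T. Boedihardjo.
Sharp bounds for max-sliced Wasserstein distances.
arXiv preprint, 2024.

\bibitem[Chan et~al.(2014)]{Chan-14}
S.-O. Chan, I.~Diakonikolas, G.~Valiant, and P.~Valiant.
Optimal algorithms for testing closeness of discrete distributions.
In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2014.

\bibitem[Coja-Oghlan and Hahn-Klimroth(2021)]{Coja-21}
A.~Coja-Oghlan and M.~Hahn-Klimroth.
The cut metric for probability distributions.
\emph{SIAM Journal on Discrete Mathematics}, 35, 2021.

\bibitem[Dahmen and Micchelli(1987)]{Dahmen-87}
W.~Dahmen and C.~A. Micchelli.
Some remarks on ridge functions.
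\emph{Approximation Theory and its Applications}, 3:139--143, 1987.

\bibitem[Dovbysh and Sudakov(1982)]{Dovbysh-82}
L.~N. Dovbysh and V.~N. Sudakov.
Gram--de Finetti matrices.
\emph{Zapiski Nauchnykh Seminarov LOMI}, 119:77--86, 1982.

\bibitem[El~Karoui(2010)]{ElKaroui-10}
N.~El~Karoui.
On information plus noise kernel random matrices.
\emph{Annals of Statistics}, 38:3191--3216, 2010.

\bibitem[Gretton et~al.(2012)]{Gretton-12}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola.
A kernel two-sample test.
\emph{Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem[Kong and Valiant(2017)]{Kong-17}
W.~Kong and G.~Valiant.
Spectrum estimation from samples.
\emph{Annals of Statistics}, 45:2218--2247, 2017.

\bibitem[Letrouit and M\'erigot(2026)]{Letrouit-26}
C.~Letrouit and Q.~M\'erigot.
Embedding large subsets of Wasserstein spaces into Banach spaces.
arXiv:2610.12029, 2026.

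\bibitem[Luxemburg and Korevaar(1971)]{Luxemburg-71}
W.~A.~J. Luxemburg and J.~Korevaar.
Entire functions and M\"untz--Sz\'asz type approximation.
\emph{Transactions of the American Mathematical Society}, 157:23--37, 1971.

\bibitem[Modeste and Dombry(2024)]{Modeste-24}
T.~Modeste and C.~Dombry.
Characterization of translation invariant MMD on $\RR^d$ and connections with Wasserstein distances.
\emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Paty and Cuturi(2019)]{Paty-19}
F.-P. Paty and M.~Cuturi.
Subspace robust Wasserstein distances.
In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Ramdas et~al.(2015)]{Ramdas-15}
A.~Ramdas, S.~J. Reddi, B.~P\'oczos, A.~Singh, and L.~Wasserman.
On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions.
In \emph{AAAI Conference on Artificial Intelligence}, 2015.

\bibitem[Ransford(1995)]{Ransford-95}
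T.~Ransford.
\emph{Potential Theory in the Complex Plane}.
Cambridge University Press, 1995.

\bibitem[Rigollet and Stromme(2025)]{Rigollet-25}
P.~Rigollet and A.~J. Stromme.
On the sample complexity of entropic optimal transport.
\emph{Annals of Statistics}, 53, 2025.

\bibitem[Rudin(1987)]{Rudin-87}
W.~Rudin.
\emph{Real and Complex Analysis}.
McGraw-Hill, third edition, 1987.

\bibitem[Schoenberg(1938)]{Schoenberg-38}
I.~J. Schoenberg.
Metric spaces and completely monotone functions.
\emph{Annals of Mathematics}, 39:811--841, 1938.

\bibitem[Sch\"olpple and Steinwart(2023)]{Scholpple-23}
M.~Sch\"olpple and I.~Steinwart.
Which spaces can be embedded in reproducing kernel Hilbert spaces?
arXiv:2312.14711, 2023.

\bibitem[Shalev-Shwartz et~al.(2011)]{Shalev-11}
S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan.
Learning kernel-based halfspaces with the 0-1 loss.
\emph{SIAM Journal on Computing}, 40:1623--1646, 2011.

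\bibitem[Simon-Gabriel et~al.(2023)]{Simon-23}
C.-J. Simon-Gabriel, A.~Barp, B.~Sch\"olkopf, and L.~Mackey.
Metrizing weak convergence with maximum mean discrepancies.
\emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Sriperumbudur et~al.(2010)]{Sriperumbudur-10}
B.~K. Sriperumbudur, A.~Gretton, K.~Fukumizu, B.~Sch\"olkopf, and G.~R.~G. Lanckriet.
Hilbert space embeddings and metrics on probability measures.
\emph{Journal of Machine Learning Research}, 11:1517--1561, 2010.

\bibitem[Vayer and Gribonval(2023)]{Vayer-23}
T.~Vayer and R.~Gribonval.
Controlling Wasserstein distances by kernel norms with application to compressive statistical learning.
\emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Yan and Zhang(2023)]{Yan-23}
J.~Yan and X.~Zhang.
Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders.
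\emph{Biometrika}, 110:411--430, 2023.

\bibitem[Zhang et~al.(2021)]{Zhang-21}
Y.~Zhang, X.~Cheng, and G.~Reeves.
Convergence of Gaussian-smoothed optimal transport distance with sub-gamma distributions and dependent samples.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2021.

\bibitem[Zhu and Shao(2021)]{Zhu-21}
C.~Zhu and X.~Shao.
Interpoint distance based two sample tests in high dimension.
\emph{Bernoulli}, 27:1189--1211, 2021.

\end{thebibliography}

\end{document}
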